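# A Short Proof of the Sample Complexity Bound for Designing Strategy-proof Assignment Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narasimhan and Parkes showed that a strategy-proof assignment mechanism close to a target rule can be learned from sampled type profiles. Their proof imports two generalization theorems and estimates the VC dimension of an auxiliary class. We give a short proof of their theorem that uses none of these. Both terms of the bound follow from one observation: a product of independent, mean-one factors has mean one. The proof is self-contained, has explicit constants, and uses no tail bound other than Markov's inequality. It also covers instance-dependent losses such as welfare.

## 1 INTRODUCTION

An assignment mechanism distributes items among agents on the basis of reported preferences. It is *strategy-proof* if no agent can gain by a false report. The rule that a designer would like to use often lacks this property, and Narasimhan and Parkes [1] proposed learning a strategy-proof substitute from data. They fit a rule that is feasible on a sample, and then repair it with a transform due to Hashimoto [2].

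Their main theorem [1, Theorem 2] says that the error of the repaired rule exceeds that of the best feasible rule in the class by at most

$$\widetilde{\mathcal O}\left(\sqrt{\frac DN}+\frac{\alpha D}{N}\sum_{i=1}^n|\Theta_i|\right).$$

Here $N$ is the sample size, $D$ bounds the Natarajan dimension of each agent's class, $\Theta_i$ is the type space of agent $i$, and $\alpha$ measures the smoothness of the distribution.

Their proof depends on three results established outside its main argument:

1) A uniform convergence theorem for multiclass classifiers [3], for the first term.
2) The generalization theorem for consistent binary classifiers [4], for the second term.
3) A bound on the VC dimension of the class of feasibility indicators, needed to apply 2).

This raises a question:

*Can both terms be obtained from one elementary calculation?*

We show that they can. To a function $h$ of the type profile, we attach the product over the sample of the factors $1+\mathbf E h-h(\theta^k)$. The expected maximum of this product over a class is at most the number of ways the class can label $2N$ profiles. For the indicator of infeasibility, the product is exactly $(1+p)^N$, where $p$ is the probability of a conflict, and this gives the second term. For a scaled error indicator, taking its logarithm gives the first.

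### 1.1 RELATED WORK

The framework and the theorem are from [1], and we know of no later proof. We keep their agent-by-agent comparison with the best feasible rule, and their estimate of the cost of the transform, which we reprove in one line. Our counting lemma is Natarajan's [5]. We include the standard Sauer-type induction for it (see Haussler and Long [6]), so that nothing is imported.

Swapping points with a second sample goes back to Vapnik and Chervonenkis [7]. Averaging over the labelings of the double sample appears in PAC-Bayesian form in [8, 9]. Relative deviation inequalities [10] also deliver both rates at once, but their classical proof needs a binomial estimate and a sub-Gaussian bound. Portier [11] recently gave an elementary proof of such inequalities, using a convexity lemma, a sub-Gaussian bound, and a separate argument for sets that miss the sample. That last argument gives each labeling a weight of mean at most one, and is close to ours in that special case.

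Products of mean-one factors come from the betting approach to concentration [12, 13]. Jang et al. [14] derive slow and fast PAC-Bayes bounds from a single inequality for such products, with a data-free prior. The closest technique is that of Wang and Mao [15]. They use the same factors on a double sample, with linear and quadratic lower bounds on $\ln(1+x)$, to bound expected generalization error by conditional mutual information. Our Lemma 3 is a version of these ideas that is uniform over a class. Our contribution is the observation that this version, with a count of labelings, replaces all of 1)–3).

**Organization.** Sections 2 and 3 recall the model and the method of [1]. Section 4 states and proves the theorem. Section 5 applies the same proof to other losses.

## 2 PROBLEM SETTING

There are $n$ agents and $m$ items. Agent $i$ has a type in a finite set $\Theta_i$. A profile $\theta=(\theta_i,\theta_{-i})$ in $\Theta=\times_{i=1}^n\Theta_i$ is drawn from an unknown distribution $\mathcal D$ with mass function $\mu$. An assignment gives each agent an item in $[m]$, or the symbol $\phi$ for no item. It is *feasible* if no item is used twice. An outcome rule maps profiles to assignments.

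The designer has a target rule $g$. The error of a rule $f$ is its expected normalized Hamming distance from the target:

$$R(f)=\mathbf E_{\theta\sim\mathcal D}\big[\ell(g(\theta),f(\theta))\big],\qquad \ell(y,y')=\frac1n\sum_{i=1}^n\mathbf 1(y_i\ne y_i').$$

The sample $S$ consists of independent draws $\theta^1,\dots,\theta^N$ from $\mathcal D$, labeled by $g$. For $h:\Theta\to\mathbb R$, we write

$$\mu(h)=\sum_{\theta\in\Theta}\mu(\theta)h(\theta),\qquad \widehat\mu(h)=\frac1N\sum_{k=1}^Nh(\theta^k).$$

## 3 THE STATISTICAL FRAMEWORK

For each agent, the designer chooses a class $\mathcal F_i$ of *agent-independent* functions $f_i:\Theta\to[m]$. Such a function gives agent $i$ a favorite choice from a menu that depends only on $\theta_{-i}$. With money the menu is a list of prices, and without money it is a set of affordable items.

Let $\mathcal F=\times_{i=1}^n\mathcal F_i$, and let $\mathcal F_{\rm SP}$ consist of the rules in $\mathcal F$ that are feasible at every profile. These classes are finite, since $\Theta$ is. The method has two steps.

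**Step I: Fit.** Choose any solution $\widehat f$ of

$$\min_{f\in\mathcal F}\ \frac1N\sum_{k=1}^N\ell\big(g(\theta^k),f(\theta^k)\big)\quad\text{s.t. } f(\theta^1),\dots,f(\theta^N)\text{ are feasible.}\tag{1}$$

**Step II: Repair.** Say that agent $i$ is *canceled* at $\theta$ if $\widehat f(\theta_i',\theta_{-i})$ is infeasible for some $\theta_i'\in\Theta_i$. The rule $\mathbb T[\widehat f]$ gives agent $i$ the symbol $\phi$ if it is canceled, and $\widehat f_i(\theta)$ otherwise.

The repaired rule is feasible, because every agent is canceled at a profile with a conflict. It is strategy-proof, because an agent's report affects neither its menu nor whether it is canceled [2]. The error analysis does not use these incentive properties, so it is the same with and without money.

## 4 SAMPLE COMPLEXITY GUARANTEE

We use the same capacity measure and distributional assumption as [1].

**Definition 1 (Natarajan dimension).** A class $\mathcal G$ of functions into $[m]$ *shatters* a set $A$ if one can fix two distinct labels at each point of $A$ so that all $2^{|A|}$ ways of choosing between them are realized by members of $\mathcal G$. The class has Natarajan dimension at most $D$ if it shatters no set of more than $D$ points.

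**Assumption A.** For some $\alpha\ge1$, we have $\mu(\theta)\le\alpha\mu(\theta')$ whenever $\theta$ and $\theta'$ differ in at most one coordinate.

**Theorem 1** ([1, Theorem 2], with explicit constants)**.** *Suppose that Assumption A holds, that $\mathcal F_{\rm SP}\neq\varnothing$, and that each $\mathcal F_i$ has Natarajan dimension at most an integer $D$. For $\delta\in(0,1)$, put*

$$\Lambda=D\ln(1+Nm^2)+\ln\frac{n+1}{\delta}.$$

*With probability at least $1-\delta$ over $S$, every solution $\widehat f$ of (1) satisfies*

$$R\big(\mathbb T[\widehat f]\big)\ \le\ \min_{f\in\mathcal F_{\rm SP}}R(f)+4\sqrt{\frac\Lambda N}+\frac{2\alpha\Lambda}{N}\sum_{i=1}^n|\Theta_i|.$$

The statement in [1] suppresses logarithms in $n,m,N,D$ and $1/\delta$. For $D\ge1$ we have $\Lambda=\widetilde{\mathcal O}(D)$, so Theorem 1 gives that statement in full. For $D=0$, the class $\mathcal F$ is a single feasible rule and the excess error is zero.

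The suppressed logarithms differ between the two proofs. The calculation in [1] has no $\ln N$ under the square root. In the second term, it has a product of logarithms where ours has a sum.

### 4.1 PROOF

We need two facts:

- *Counting (Lemma 2):* a class of small dimension has few restrictions to a small set.
- *Averaging (Lemma 3):* the expected largest product over a class is at most its number of restrictions.

**Lemma 2** (Natarajan)**.** *Let $q=\binom m2$. A class $\mathcal G$ of functions from a $t$-point set to $[m]$, of Natarajan dimension at most $D$, has at most $(1+qt)^D$ members.*

*Proof.* We induct on $t$. If $t=0$ or $D=0$, then $|\mathcal G|\le1$. Otherwise fix a point $x$, and let $\mathcal G'$ be the set of restrictions of $\mathcal G$ to the other points. For labels $a<b$, let $\mathcal G_{ab}\subseteq\mathcal G'$ contain the restrictions that extend within $\mathcal G$ both by $a$ and by $b$ at $x$.

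If $\mathcal G_{ab}$ shatters $A$, then $\mathcal G$ shatters $A\cup\{x\}$, so $\mathcal G_{ab}$ has dimension at most $D-1$. A restriction with $r$ extensions lies in $\binom r2\ge r-1$ of the sets $\mathcal G_{ab}$. Hence, with $s=1+q(t-1)$,

$$|\mathcal G|\le|\mathcal G'|+\sum_{a<b}|\mathcal G_{ab}|\le s^D+qs^{D-1}\le(s+q)^D.\qquad\square$$

For $h:\Theta\to\mathbb R$, define

$$W(h)=\prod_{k=1}^N\big(1+\mu(h)-h(\theta^k)\big).$$

**Lemma 3.** *Let $\mathcal H$ be a finite, nonempty class of functions $h:\Theta\to\mathbb R$, each with $\max h-\min h\le1$. Suppose $\mathcal H$ has at most $M$ restrictions to any set of at most $2N$ profiles. Then each $W(h)$ is non-negative, and $\mathbf E\max_{h\in\mathcal H}W(h)\le M$.*

*Proof.* Draw a second, independent sample $\xi^1,\dots,\xi^N$ from $\mathcal D$, and put

$$V(h)=\prod_{k=1}^N\big(1+h(\xi^k)-h(\theta^k)\big)\ \ge\ 0.$$

By independence, $W(h)=\mathbf E[V(h)\mid S]$. So $W(h)\ge0$ and $\mathbf E\max_hW(h)\le\mathbf E\max_hV(h)$.

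Now condition instead on the $N$ unordered pairs $\{\theta^k,\xi^k\}$. The orders within the pairs remain independent and uniform, and reversing pair $k$ negates $h(\xi^k)-h(\theta^k)$. The factors of $V(h)$ are thus independent with mean one, so $V(h)$ has conditional mean one.

Choose one function for each restriction of $\mathcal H$ to the profiles in the pairs. Then $\max_hV(h)$ is at most the sum of $V$ over these representatives, and this sum has conditional mean at most $M$. □

*Proof of Theorem 1.* Put $\eta=\sqrt{\Lambda/N}$. We may assume $\eta\le1/2$, since otherwise the claimed bound exceeds $1$. Fix a minimizer $f^*$ of $R$ over $\mathcal F_{\rm SP}$. For $f\in\mathcal F$, define

$$c_f(\theta)=\mathbf 1\big(f(\theta)\text{ is infeasible}\big),\qquad d_{f,i}(\theta)=\mathbf 1\big(f_i(\theta)\ne g_i(\theta)\big)-\mathbf 1\big(f_i^*(\theta)\ne g_i(\theta)\big).$$

By Lemma 2, each $\mathcal F_i$ has at most $K=(1+Nm^2)^D$ restrictions to a set of at most $2N$ profiles. So the class $\{\frac\eta2d_{f,i}:f\in\mathcal F\}$ has at most $K$ restrictions for each $i$, and the class $\{c_f:f\in\mathcal F\}$ has at most $K^n$.

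Apply Lemma 3 and Markov's inequality to these $n+1$ classes, allowing failure probability $\delta/(n+1)$ for each. Since $e^\Lambda=K(n+1)/\delta$, with probability at least $1-\delta$ we have

$$W\big(\tfrac\eta2d_{f,i}\big)\le e^{\Lambda}\quad\text{and}\quad W(c_f)\le e^{n\Lambda}\qquad\text{for all }f\in\mathcal F,\ i\in[n].\tag{2}$$

Assume (2), let $\widehat f$ solve (1), and abbreviate $d_i=d_{\widehat f,i}$, $c=c_{\widehat f}$ and $p=\mu(c)$.

*Bounding the error.* Each factor of $W(\frac\eta2d_i)$ has the form $1+x$ with $|x|\le\eta\le1/2$. In this range, $\ln(1+x)\ge x-x^2\ge x-\eta^2$. Taking logarithms in (2) gives

$$\frac{N\eta}2\big(\mu(d_i)-\widehat\mu(d_i)\big)-N\eta^2\le\Lambda=N\eta^2,$$

that is, $\mu(d_i)\le\widehat\mu(d_i)+4\eta$. Since $f^*$ is a candidate in (1), we have $\sum_i\widehat\mu(d_i)\le0$. Averaging over $i$ yields $R(\widehat f)\le R(f^*)+4\eta$.

*Bounding infeasibility.* The function $c$ vanishes on the sample, so $W(c)=(1+p)^N\ge e^{Np/2}$, using $0\le p\le1$. By (2), $p\le2n\Lambda/N$.

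*Bounding cancellations.* By a union bound over $\theta_i'$ and Assumption A, agent $i$ is canceled with probability at most

$$\sum_{\theta\in\Theta}\sum_{\theta_i'\in\Theta_i}\mu(\theta)\,c(\theta_i',\theta_{-i})\ \le\ \alpha\sum_{\theta_i\in\Theta_i}\ \sum_{(\theta_i',\theta_{-i})\in\Theta}\mu(\theta_i',\theta_{-i})\,c(\theta_i',\theta_{-i})\ =\ \alpha|\Theta_i|\,p.$$

Each cancellation adds at most $1/n$ to the Hamming distance. Therefore

$$R\big(\mathbb T[\widehat f]\big)\ \le\ R(\widehat f)+\frac{\alpha p}n\sum_{i=1}^n|\Theta_i|\ \le\ R(f^*)+4\eta+\frac{2\alpha\Lambda}N\sum_{i=1}^n|\Theta_i|.\qquad\square$$

## 5 APPLICATIONS

Narasimhan and Parkes remark that their analysis extends to rules that leave agents unassigned, and they ask about instance-dependent objectives. The proof above handles the first case, and handles the second when the loss is an average of bounded per-agent terms.

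**Corollary 4.** *Allow the functions in $\mathcal F_i$ to take the value $\phi$, treated as one more label in Definition 1. Fix any functions $\ell_i:\Theta\times([m]\cup\{\phi\})\to[0,1]$, and use the loss $\frac1n\sum_i\ell_i(\theta,f_i(\theta))$ both in $R$ and in (1). Then Theorem 1 holds with $m+1$ in place of $m$.*

*Proof.* Apply Lemma 2 with $m+1$ labels, and set $d_{f,i}(\theta)=\ell_i(\theta,f_i(\theta))-\ell_i(\theta,f_i^*(\theta))$. This lies in $[-1,1]$ and is determined by $\theta$ and $f_i(\theta)$. Its average over $i$ is the loss of $f$ minus that of $f^*$, and a cancellation still costs at most $1/n$. The proof of Theorem 1 used no other property of the loss. □

**Example (welfare).** Suppose valuations satisfy $v_i(\theta_i,o)\in[0,1]$, with $v_i(\theta_i,\phi)=0$, and take $\ell_i(\theta,o)=1-v_i(\theta_i,o)$. Step I then maximizes welfare on the sample. Corollary 4 bounds the shortfall in expected welfare per agent, relative to the best rule in $\mathcal F_{\rm SP}$.

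## 6 CONCLUSION AND OPEN QUESTIONS

The sample complexity theorem of [1] follows from a count of labelings and one expectation bound for a product. Its two rates correspond to two lower bounds on $\ln(1+x)$. We leave two questions:

- Can the product argument remove the $\ln N$ under the square root while staying this short?
- Can it be adapted to revenue? Corollary 4 does not apply directly, because two mechanisms may assign the same item at different prices.
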